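\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{asA}{Assumption (A)}
\newtheorem*{asB}{Assumption (B)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gcm}{\psi^{(gcm)}}
\newcommand{\loco}{\psi^{(loco)}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{How Many Model Fits Does Model-agnostic Feature Selection Need?}
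\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
With $p$ features, Leave-One-Covariate-Out (LOCO) uses $p+1$ model fits and the Generalized Covariance Measure (GCM) uses $2p$. We determine how many fits their guarantees require, given $n$ observations and a black-box learner with root mean squared error $\delta$. The guarantee of LOCO needs only $O(s+\log p)$ fits, where $s$ is the number of non-null features, under arbitrary dependence. GCM admits no such shortcut. The smallest conditional covariance that a wrapper method can detect with $K\gtrsim s+\log p$ fits is of exact order
\[
\sqrt{(\log p)/n}+\min\big\{\delta,\ \delta^2\sqrt{1+p/K}\big\}.
\]
We then allow arbitrary regression problems, posed in $r$ adaptive rounds of $k$ fits. Up to the number of bits per feature, the term due to the learner becomes $\delta^2(p/k)^{\Theta(1/r)}$ as long as this is below $\delta$. Thus, when the learner limits the accuracy, matching GCM takes $\Theta(p)$ fits for wrapper methods, $\Theta(p)$ fits for methods with a bounded number of rounds, and $\Theta(\log p)$ fits when both restrictions are removed.
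\end{quotation}

\section{Introduction}

Feature selection is increasingly carried out with prediction methods that are treated as black boxes. Wrapper methods make this possible by refitting a learner on modified data, and their cost is usually reported as a number of fits. Leave-One-Covariate-Out (LOCO)~\cite{lei,williamson} uses $p+1$ fits for $p$ features, and the Generalized Covariance Measure (GCM)~\cite{shah} uses $2p$. Shortcuts that reuse a single fit can be misleading when the features are dependent~\cite{hooker}.

Zheng and Raskutti~\cite{zheng} compare GCM and LOCO through asymptotic relative efficiency. They find that GCM is the more efficient under a correlation condition, and also the more expensive. They close by asking for a cheaper GCM-type test, possibly at some cost in Type II error. Behind this lies a question about all procedures: \emph{what is the weakest feature that can be selected with a given number of fits?}

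To make the question precise, suppose that the analyst has $n$ observations and a learner that solves the regression problems given to it with root mean squared error at most $\delta$. Nothing else is known about the learner. LOCO is then guaranteed to find features whose conditional covariance with the response exceeds a multiple of $\delta$. GCM improves this to $\sqrt{(\log p)/n}+\delta^2$. The usual implementations suggest that the improvement costs a factor of two. We show that for sparse problems it raises the number of wrapper fits from $O(\log p)$ to as many as order $p$, and we find the trade-off between these extremes.

Section~\ref{sec:setup} defines fits and detection thresholds. Section~\ref{sec:main} treats wrapper methods, Section~\ref{sec:general} extends the analysis to arbitrary uses of the learner, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

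\subsection{Related work}

Several methods reduce the cost of refitting. \emph{Lazy training}~\cite{gao} makes each reduced fit cheaper. \emph{Masked surrogates}~\cite{covert} and \emph{minipatch ensembles}~\cite{gan,liuzheng} share training across many reduced models. \emph{Screening}~\cite{dcrt} skips features that look unpromising. These works propose particular algorithms. We are not aware of an earlier lower bound, growing with $p$, on the number of fits that feature selection requires.

\paragraph{Structure-agnostic lower bounds}
The closest result is due to Balakrishnan, Kennedy and Wasserman~\cite{bkw}. Given pilot estimates of the two GCM regressions with error $\delta\ge n^{-1/2}$, they show that one expected conditional covariance cannot be estimated faster than $n^{-1/2}+\delta^2$. See~\cite{jin} for treatment effects and~\cite{gu} for learners whose function class is available. In~\cite{bkw} the pilots are fixed in advance. Here the procedure decides adaptively what to learn, and one fit may serve many features. We use the random sign construction of~\cite{robins,bkw} to hide a signal from the sample. The new difficulty is to hide it from the fits.

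\paragraph{Learning reductions}
Our arguments borrow several ideas from learning theory. The elimination scheme in Theorem~\ref{thm:loco} adapts one from collaborative learning~\cite{collab}. The counting argument in Theorem~\ref{thm:wrap} follows the pattern of statistical query lower bounds~\cite{kearns,blum}. The random stopping time in Theorem~\ref{thm:rounds} is in the spirit of the pinning lemma~\cite{montanari}. Theorem~\ref{thm:hell} combines contrastive estimation with many negative examples~\cite{nce,oord} and searching with lies~\cite{rivest}. Reductions from conditional probability estimation to regression are studied in~\cite{beyg}, with an error multiplier that grows with the number of classes for tree reductions.

\subsection{Our contributions}

\begin{itemize}
\item We obtain all $p$ reduced models of LOCO, each with error $O(\delta)$, from $O(s+\log p)$ fits. No condition is placed on the dependence between features (Theorem~\ref{thm:loco}).
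\item We determine, up to absolute constants, the best detection threshold of wrapper methods with $K$ fits. A pooled form of GCM attains it, which answers the question of~\cite{zheng} in this model (Theorem~\ref{thm:wrap}).
\item We prove lower and upper bounds for procedures that may pose any regression problem. Each round of adaptivity can save a constant factor in the number of parallel fits, and no more. The least total number of fits that matches GCM is of order $\log p$ (Theorems~\ref{thm:rounds} and~\ref{thm:hell}, Corollary~\ref{cor}).
\end{itemize}

\section{Feature selection with a budget of fits}\label{sec:setup}

\subsection{Importance measures}

Let $(X,Y)$ have law $P$ on $[-1,1]^p\times[-1,1]$, with $p\ge2$. We write $\|\cdot\|$ for the $L^2(P)$ norm, $[p]=\{1,\dots,p\}$, and $c,C$ for positive absolute constants that may change between lines. Put
\[
f=\E[Y\mid X],\qquad g_j=\E[Y\mid X_{-j}],\qquad h_j=\E[X_j\mid X_{-j}].
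\]
The population versions of GCM and LOCO are
\[
\gcm_j=\E[(X_j-h_j)(Y-g_j)],\qquad \loco_j=\|f-g_j\|^2 .
\]
Feature $j$ is \emph{null} if $\loco_j=0$, and $\cP_s$ is the set of laws with at most $s$ non-null features. Since $\gcm_j=\E[(X_j-h_j)(f-g_j)]$, we have $(\gcm_j)^2\le\loco_j$.

Let $\hat g_j,\hat h_j$ be $[-1,1]$-valued functions of $X_{-j}$. Let $\hat\psi_j$ be the average of $(X_j-\hat h_j)(Y-\hat g_j)$ over at least $n/2$ fresh observations. Its bias for $\gcm_j$ is $\E[(h_j-\hat h_j)(g_j-\hat g_j)]$. By Hoeffding's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:gcm}
|\hat\psi_j-\gcm_j|\le C\sqrt{(\log p)/n}+\|\hat h_j-h_j\|\,\|\hat g_j-g_j\|\qquad\text{for all }j.
\end{equation}

\subsection{Black-box learners and wrapper tasks}

\begin{definition}[Task and fit]
A \emph{task} is a possibly randomized rule that turns a row $(X,Y)$ into a target $T\in[-1,1]$ and an input $W$ in a standard Borel space. Its regression function is $m_P(W)=\E_P[T\mid W]$. A \emph{$\delta$-learner} for $P$ answers each task with a $[-1,1]$-valued function $\hat m$ such that
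\[
\E_P\big[(\hat m(W)-m_P(W))^2\big]\le\delta^2 .
\]
Each answer counts as one \emph{fit}.
\end{definition}

A \emph{procedure} sees $n$ independent rows from $P$, submits tasks in successive rounds, and outputs a set $\hat S\subseteq[p]$. It knows $\delta$ and $s$, may be randomized, and may use the sample and all earlier answers in any measurable way. The learner represents training on separate data. Its answers may depend on $P$, on the tasks submitted so far and on its own randomness, but not otherwise on the sample.

\begin{definition}[Wrapper task]
A task has \emph{width} $q$ if its input is built as follows. A seed $U$ is drawn independently of the row. Depending on $U$, the coordinates of $(X,Y)$ are partitioned into sets of size at most $q$, and each set is transformed separately, with independent noise if desired. The input $W$ consists of $U$ and the results. The target is unrestricted. A \emph{wrapper task} is a task of width one, and a \emph{wrapper method} submits only such tasks.
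\end{definition}

Wrapper tasks may drop, mask, recode or perturb each feature, differently in different rows. They include the regressions used by GCM, LOCO, Shapley-type refitting, masked surrogates and the projected covariance measure~\cite{pcm}. We will use the following example. The \emph{pooled task} on a set $S\subseteq[p]$ draws $J$ uniformly from $S$, and has input $(J,X_{-J})$ and target either $Y$ or $X_J$. One fit then gives estimates of $g_j$, or of $h_j$, for all $j\in S$. Their mean squared errors average at most $\delta^2$.

\subsection{Detection threshold}

\begin{definition}[Detection threshold]
A procedure \emph{detects} $\tau>0$ over a class of laws if, for every $P$ in the class and every $\delta$-learner for $P$, the following holds with probability at least $0.9$: the set $\hat S$ contains no null feature, and contains every $j$ with $|\gcm_j|\ge\tau$. The \emph{detection threshold} of a family of procedures is the infimum of the values that its members detect.
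\end{definition}

If the right side of \eqref{eq:gcm} is at most $t$, then selecting $\{j:|\hat\psi_j|>t\}$ detects $3t$. In particular, GCM with $2p$ fits in one round detects $C\{\sqrt{(\log p)/n}+\delta^2\}$.

Throughout we put $L=\lceil\log_2p\rceil$ and make the following assumption. It says that the learner is slower than the parametric rate by at least a logarithm.

\begin{asA}
$2L/\sqrt n\le\delta\le1$.
\end{asA}

\paragraph{Scope of the model}
Our lower bounds hold even though the learner is accurate on every task. Our upper bounds need accuracy only on the tasks that they submit, but in practice these may be harder than the regression for a single feature. We count fits and do not model the running time of a fit.

\section{Main results: wrapper methods}\label{sec:main}

\subsection{Leave-one-covariate-out}

A pooled fit is accurate for most features, but selection needs accuracy for all of them. For LOCO the gap can be closed because success can be checked: a reduced model that agrees with the full model must be accurate.

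Split off $L+1$ disjoint blocks of $\lfloor n/(2L+2)\rfloor$ rows, and proceed as follows.
\begin{enumerate}
\item Fit $\hat f$ by regressing $Y$ on $X$. Put $S_0=[p]$.
\item For $t=1,\dots,L$, make one pooled fit of $Y$ on $S_{t-1}$, if this set is nonempty. \emph{Clear} $j\in S_{t-1}$, and keep its current $\hat g_j$, if the average of $(\hat f-\hat g_j)^2$ over block $t$ is at most $90\delta^2$. Let $S_t$ be the set of features not yet cleared.
\item If $|S_L|>2s$, stop and select nothing. Otherwise fit $\hat g_j$ separately for each $j\in S_L$, apply the same check on block $L+1$, and select the features that are still not cleared.
\end{enumerate}

\begin{theorem}\label{thm:loco}
This wrapper method uses at most $L+2s+1$ fits. For every $P\in\cP_s$ and every $\delta$-learner, with probability at least $1-1/(20p)$,
\[
\max_{j\in[p]}\|\hat g_j-g_j\|\le19\delta,
\]
no null feature is selected, and every feature with $\loco_j\ge(19\delta)^2$ is selected.
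\end{theorem}

In particular, $\tau=19\delta$ is detected with $O(s+\log p)$ fits. The guarantee does not rely on how the fitted models extrapolate away from the support of $X$.

\subsection{Generalized Covariance Measure}

To go below $\delta$, GCM also needs the regressions $h_j$, and there is no reference model against which these can be checked. The next theorem shows that this obstacle affects every wrapper method. Let $\tau_{\rm wrap}(K)$ be the detection threshold over $\cP_s$ of wrapper methods with at most $K$ fits, in any number of rounds.

\begin{theorem}\label{thm:wrap}
Let $s\ge2$ and $K\ge2(L+2s+1)$. Then, up to absolute constants,
\[
\tau_{\rm wrap}(K)\asymp\sqrt{\frac{\log p}{n}}+\min\Big\{\delta,\ \delta^2\sqrt{1+\frac pK}\Big\}.
\]
The lower bound holds for every $K\ge1$. It also holds for tasks of width $q$, with $p/K$ replaced by $p/(qK)$.
\end{theorem}

The upper bound is attained by \emph{pooled GCM}. It takes the $\hat g_j$ from Theorem~\ref{thm:loco}, divides the features into $\min\{p,\lfloor K/2\rfloor\}$ groups of nearly equal size, and makes one pooled fit for the $\hat h_j$ in each group.

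The lower bound uses simple distributions. The regression function is additive with two components, and the features are independent except for one pair. One member of the pair masks the effect of the other, and the cost lies in finding the pair. Hence neither sparsity nor screening can remove the cost in the worst case.

\begin{example}
Let $p=n^2$, $\delta=n^{-1/4}$ and $s=2$. Order $\log n$ fits give a threshold of order $n^{-1/4}$. This rate does not improve at all until $K$ exceeds order $n^{3/2}$. The threshold then decreases as $\sqrt{n/K}$, and it reaches the GCM rate $\sqrt{(\log n)/n}$ when $K$ is of order $p/\log p$.
\end{example}

\begin{remark}
Suppose that $p\to\infty$ and $n\delta^4(1+p/K)\to0$. Consider the difference between the pooled statistic $\hat\psi_j$ and the average of $(X_j-h_j)(Y-g_j)$ over the same rows. On the event of Theorem~\ref{thm:loco}, it has conditional mean $O(\delta^2\sqrt{1+p/K})$ and variance $O(\delta^2(1+p/K)/n)$, so it is $o_P(n^{-1/2})$. Pooled GCM then has the limiting distribution on which the efficiency comparison in~\cite{zheng} is based. Learners faster than $n^{-1/4}$ therefore allow a substantial saving in fits.
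\end{remark}

\section{Extension to arbitrary learning tasks}\label{sec:general}

Theorem~\ref{thm:wrap} leaves room for methods whose inputs mix many features, for example through learned representations, knockoff copies, or classification of real against synthetic rows. We now allow every task. We assume that features are recorded with finite precision.

\begin{asB}
Each feature takes values in the grid of $2^b$ equally spaced points from $-1$ to $1$, where $b\ge C_0\log(np)$ for a sufficiently large absolute constant $C_0$.
\end{asB}

Let $\tau(r,k)$ be the detection threshold, over all laws satisfying (B), of procedures with $r$ rounds of at most $k$ arbitrary tasks each. For $x\ge1$ and $r\ge2$, write
\[
\Gamma_r(x)=\min\big\{r\,x^{1/(r-1)},\ x^{8/(r-1)}\big\}.
\]

\begin{theorem}\label{thm:rounds}
Let $1\le k\le p$. For every $r\ge1$,
\[
\tau(r,k)\ge c\Big[\sqrt{\frac{\log p}{n}}+\min\Big\{\delta,\ \delta^2\Big(\frac pk\Big)^{1/(2r)}\Big\}\Big],
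\]
and this holds already for laws with at most two non-null features. For every $r\ge2$,
\[
\tau(r,k)\le C\Big[\sqrt{\frac{\log p}{n}}+\delta^2\,\Gamma_r\Big(\frac{bp}{k}\Big)\Big].
\]
\end{theorem}

When $p/k\ge b$, both bounds inflate $\delta^2$ by a factor $(p/k)^{\Theta(1/r)}$. The constants in the exponent differ, but this does not affect the order of the number of fits needed to match GCM.

\begin{corollary}\label{cor}
Let $p\to\infty$ and $\delta\to0$ under (A) and (B), with $b\le p$ and $\delta^2\ge\sqrt{(\log p)/n}$. For every sufficiently large constant $\kappa$, the least total number of fits with which $\kappa\delta^2$ can be detected over all laws satisfying (B) is
\begin{enumerate}
\item[(i)] $\Theta(p)$ for wrapper methods, with any number of rounds;
\item[(ii)] $\Theta(p)$ for arbitrary tasks, with any fixed number of rounds;
\item[(iii)] $\Theta(\log p)$ for arbitrary tasks, with no limit on the rounds.
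\end{enumerate}
\end{corollary}

For the lower bound we divide the population into many strata. In each stratum, the law of the features is a martingale stopped at a random time. The learner can answer a whole round of tasks while revealing only one more digit of each stopping time. As long as many digits remain unknown, no task can be sensitive to many features at once.

The upper bound rests on the following reduction.

\begin{theorem}\label{thm:hell}
Let $Z$ be a subvector of $X$, possibly empty. Let $V$ be a possibly randomized function of the row, with values in a finite set $\cV$ and conditional mass function $\rho(v\mid z)$. For every $r\ge2$, a sequence of $r$ fits produces a function $\hat\rho\ge0$ with
\[
\E\sum_{v\in\cV}\Big(\sqrt{\hat\rho(v\mid Z)}-\sqrt{\rho(v\mid Z)}\Big)^2\le C\delta^2\,\Gamma_r\big(\log(4|\cV|/\delta)\big).
\]
\end{theorem}

Thus $O(\log\log(4|\cV|/\delta))$ fits give Hellinger error $O(\delta)$. Each task asks whether a real observation has been added to a cloud of synthetic ones. The answer compares $\rho(v\mid z)$ with a threshold of our choice, for all $(z,v)$ at once, so we can search for every value $\log\rho(v\mid z)$ in parallel. The inputs of these tasks have $|\cV|$ coordinates, which is exponential in the number of features handled together. The construction shows that the $\log p$ lower bound is tight; we do not offer it as a practical method.

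\section{Conclusion}\label{sec:conclusion}

The usual counts of $p+1$ and $2p$ fits hide a large difference between LOCO and GCM. For sparse problems, the guarantee of LOCO needs only logarithmically many fits. The better guarantee of GCM has a price that no wrapper method can avoid, and pooled GCM is rate optimal at every budget above order $s+\log p$. When the learner limits the accuracy, matching GCM with $o(p)$ fits requires both inputs that mix features and an unbounded number of rounds. Two questions remain open: the exact exponent in Theorem~\ref{thm:rounds}, and whether $O(\log p)$ fits suffice with tasks that standard learners solve efficiently.

\begin{thebibliography}{99}\small
\bibitem{bkw} S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem{beyg} A. Beygelzimer, J. Langford, Y. Lifshits, G. Sorkin and A. Strehl. Conditional probability tree estimation analysis and algorithms. \emph{UAI}, 2009.
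\bibitem{blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{collab} A. Blum, N. Haghtalab, A. Procaccia and M. Qiao. Collaborative PAC learning. \emph{NeurIPS}, 2017.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{covert} I. Covert, S. Lundberg and S.-I. Lee. Explaining by removing: a unified framework for model explanation. \emph{J. Mach. Learn. Res.}, 2021.
\bibitem{gan} L. Gan, L. Zheng and G. Allen. Model-agnostic confidence intervals for feature importance: a fast and powerful approach using minipatch ensembles. arXiv:2206.02088, 2022.
\bibitem{gao} Y. Gao, A. Stevens, G. Raskutti and R. Willett. Lazy estimation of variable importance for large neural networks. \emph{ICML}, 2022.
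\bibitem{gu} Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
\bibitem{nce} M. Gutmann and A. Hyv\"arinen. Noise-contrastive estimation: a new estimation principle for unnormalized statistical models. \emph{AISTATS}, 2010.
\bibitem{hooker} G. Hooker, L. Mentch and S. Zhou. Unrestricted permutation forces extrapolation: variable importance requires at least one more model, or there is no free variable importance. \emph{Stat. Comput.}, 2021.
\bibitem{jin} J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem{lei} J. Lei, M. G'Sell, A. Rinaldo, R. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. \emph{J. Amer. Statist. Assoc.}, 2018.
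\bibitem{dcrt} M. Liu, E. Katsevich, L. Janson and A. Ramdas. Fast and powerful conditional randomization testing via distillation. \emph{Biometrika}, 2022.
\bibitem{liuzheng} X. Liu and L. Zheng. Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126, 2026.
\bibitem{pcm} A. Lundborg, I. Kim, R. Shah and R. Samworth. The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.}, 2024.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{oord} A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem{rivest} R. Rivest, A. Meyer, D. Kleitman, K. Winklmann and J. Spencer. Coping with errors in binary search procedures. \emph{J. Comput. System Sci.}, 1980.
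\bibitem{robins} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.}, 2009.
\bibitem{shah} R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 2020.
\bibitem{williamson} B. Williamson, P. Gilbert, N. Simon and M. Carone. A general framework for inference on algorithm-agnostic variable importance. \emph{J. Amer. Statist. Assoc.}, 2023.
\bibitem{zheng} C. Zheng and G. Raskutti. Comparing model-agnostic feature selection methods through relative efficiency. arXiv:2508.14268, 2025.
\end{thebibliography}

\appendix

\section{Auxiliary results}

We use two standard inequalities~\cite{blm}. By Bernstein's inequality, the average of $n_0$ independent copies of a variable in $[0,4]$ with mean $\mu$ differs from $\mu$ by at most
\begin{equation}\label{eq:bern}
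\sqrt{8\mu x/n_0}+4x/(3n_0)\le\mu/2+6x/n_0
\end{equation}
with probability at least $1-2e^{-x}$. By McDiarmid's inequality, if a function of $M$ independent variables changes by at most $\Delta$ when one of them is changed, it exceeds its mean by more than $\epsilon$ with probability at most $\exp\{-2\epsilon^2/(M\Delta^2)\}$.

For a given task and a $[-1,1]$-valued function $m$, put
\[
\cR(P,m)=\E_P(T-m(W))^2,\qquad \cR(P)=\min_m\cR(P,m),\qquad \cE(P,m)=\cR(P,m)-\cR(P).
\]
Then $\cE(P,m)=\E_P(m-m_P)^2$, so $m$ is a \emph{permitted} answer under $P$ exactly when $\cE(P,m)\le\delta^2$. The map $P\mapsto\cR(P,m)$ is linear and $P\mapsto\cR(P)$ is concave. Both are $4$-Lipschitz in total variation.

\begin{lemma}\label{lem:pert}
Let $P'$ have density $1+a$ with respect to $P$, where $|a|\le1/2$. For every task,
\[
\tfrac23\,\E_P\big[\Cov_P(T,a\mid W)^2\big]\le\cE(P',m_P)\le2\,\E_P\big[\Cov_P(T,a\mid W)^2\big].
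\]
Moreover, $\E_P[\Cov_P(T,\phi\mid W)^2]\le\E_P\phi^2$ for every function $\phi$ of the row.
\end{lemma}

\begin{proof}
Let $D=\E_P[1+a\mid W]\in[1/2,3/2]$. Bayes' formula gives $m_{P'}-m_P=\Cov_P(T,a\mid W)/D$. Hence $\cE(P',m_P)=\E_P[\Cov_P(T,a\mid W)^2/D]$. The last claim follows from Cauchy--Schwarz and $|T|\le1$.
\end{proof}

\begin{lemma}\label{lem:signs}
Consider $M\ge5n^2$ disjoint cells, each of $P$-probability at most $1/M$, and independent fair signs $\xi_1,\dots,\xi_M$. Suppose that the law $P_\xi$ has $P$-density $1+\xi_za$ on cell $z$ and $1$ elsewhere, for a fixed function $a$. Then $\E_\xi P_\xi^n$ and $P^n$ are within $0.1$ in total variation.
\end{lemma}

\begin{proof}
If no two rows lie in the same cell, the density of $\E_\xi P^n_\xi$ with respect to $P^n$ equals one. The complementary event has $P^n$-probability at most $\binom n2/M\le0.1$.
\end{proof}

The following calculation is used in both lower bounds. Suppose that, given $X_{-j}$, the pair $(X_j,Y)\in\{-1,1\}^2$ has mass function $\{1+\sigma(\gamma x-\eta y)\}/4$, where $\sigma=\pm1$. The conditional means of $X_j$, $Y$ and $X_jY$ are $\sigma\gamma$, $-\sigma\eta$ and $0$. Also $\E[Y\mid X]=-\sigma\eta/(1+\sigma\gamma X_j)$. Hence
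\begin{equation}\label{eq:pair}
\Cov(X_j,Y\mid X_{-j})=\gamma\eta,\qquad \E[Y\mid X]=\frac{\eta(\gamma X_j-\sigma)}{1-\gamma^2}.
\end{equation}

\begin{lemma}\label{lem:fiber}
Let $\rho,\hat\rho\ge0$ be weights on a finite set. Let $\mu,\hat\mu$ be the corresponding weighted means of a $[-1,1]$-valued function, with $0/0=0$. Then $(\sum\rho)(\hat\mu-\mu)^2\le16\sum(\sqrt{\hat\rho}-\sqrt\rho)^2$.
\end{lemma}

\begin{proof}
This is immediate if $\rho=0$ or $\hat\rho=0$. Otherwise let $u,\hat u$ be the Euclidean unit vectors in the directions $\sqrt\rho,\sqrt{\hat\rho}$. Then $|\hat\mu-\mu|\le\sum|\hat u^2-u^2|\le2|\hat u-u|_2\le4|\sqrt{\hat\rho}-\sqrt\rho|_2/|\sqrt\rho|_2$.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:loco}}

The bound on the number of fits holds by construction. Each block has $n_0\ge n/(8L)$ rows and is independent of the fits checked on it. Take $x=\log\{40p^2(L+1)\}\le5.8L$ in \eqref{eq:bern}. By (A), $6x/n_0\le70\delta^2$. There are at most $p(L+1)$ checks. So with probability at least $1-1/(20p)$, every block average is within $\mu/2+70\delta^2$ of its mean $\mu=\|\hat f-\hat g_j\|^2$. We work on this event.

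If $j$ is cleared, then $\mu\le2(90+70)\delta^2$, so $\|\hat g_j-f\|<19\delta$. Since $g_j$ is the projection of $f$ onto functions of $X_{-j}$,
\[
\|\hat g_j-g_j\|^2+\loco_j=\|\hat g_j-f\|^2<(19\delta)^2 .
\]
Conversely, suppose that $j$ is null and $\|\hat g_j-g_j\|\le2\delta$. Then $g_j=f$, so $\mu\le9\delta^2$. The block average is at most $83.5\delta^2$, and $j$ is cleared.

In a pooled fit, at most a quarter of the features have error above $2\delta$. Therefore $|S_t|\le|S_{t-1}|/4+s$, and $|S_L|\le1/2+4s/3$. As $|S_L|$ is an integer, it is at most $2s$. The separate fits are thus carried out. They have error at most $\delta$, and they clear all remaining null features. \qed

\subsection{Proof of Theorem \ref{thm:wrap}}

\paragraph{Upper bound}
Theorem~\ref{thm:loco} uses at most $K/2$ fits and $n/2$ rows. Each group in pooled GCM has at most $1+3p/K$ features, so $\|\hat h_j-h_j\|\le\min\{2,\delta\sqrt{1+3p/K}\}$ for every $j$. Apply \eqref{eq:gcm} to the unused rows. The total failure probability is below $0.1$.

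\paragraph{Blind runs}
Fix a procedure and a law $P_0$ under which all features are null. The \emph{blind run} is the run in which every task is answered with $m_{P_0}$. It is a function of the sample and the seed of the procedure. Under $P_0$ these answers are exact, so the blind run of a successful procedure selects something with probability at most $0.1$. Under an alternative $P$, we use the learner that returns $m_{P_0}$ when this is permitted, and $m_P$ otherwise.

\paragraph{The sampling term}
Let all coordinates be independent fair signs under $P_0$. Let $P_j$ have density $1+\beta X_jY$, where $\beta^2=(\log p)/(2n)\le\delta^2/8$. Then $P_j\in\cP_1$ and $\gcm_j=\beta$. By Lemma~\ref{lem:pert}, $m_{P_0}$ is always permitted. The $\chi^2$ divergence of $p^{-1}\sum_jP_j^n$ from $P_0^n$ is
\[
\{(1+\beta^2)^n-1\}/p\le(\sqrt p-1)/p\le1/4 .
\]
The total variation distance is thus at most $1/4$, so under the mixture the procedure selects something with probability at most $0.35$. Hence no procedure detects $\beta$, whatever tasks it uses.

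\paragraph{The learner term}
Let $d=\lfloor p/2\rfloor$ and $M=5n^2$. Under $P_0$, let all coordinates be independent. The features $X_{2i-1}$, $i\in[d]$, are uniform on $M$ points, and the other coordinates are fair signs. For $i\in[d]$ and a sign function $\xi$ on the $M$ points, let $P_{i,\xi}$ have density
\[
1+\xi(X_{2i-1})(\gamma X_{2i}-\eta Y),\qquad \eta=\delta/4,\quad 0<\gamma\le1/4 .
\]
By \eqref{eq:pair}, $P_{i,\xi}\in\cP_2$ and $\gcm_{2i}=\gamma\eta$. For a given task, put
\[
c_{i,\xi}=\E_{P_0}\big[\Cov_{P_0}(T,\xi(X_{2i-1})X_{2i}\mid W)^2\big]\le1 .
\]
Lemma~\ref{lem:pert} gives $\cE(P_{i,\xi},m_{P_0})\le4\gamma^2c_{i,\xi}+\delta^2/4$. Say that the task \emph{exposes} $(i,\xi)$ if $c_{i,\xi}>\delta^2/(8\gamma^2)$. The run under $P_{i,\xi}$ equals the blind run unless a task of the blind run exposes $(i,\xi)$.

If $\gamma=\delta/4$, nothing is ever exposed. By Lemma~\ref{lem:signs}, for random $\xi$ the procedure then selects something with probability at most $0.2$. So
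\begin{equation}\label{eq:basic}
\text{no procedure detects }\delta^2/16,\text{ whatever tasks it uses.}
\end{equation}

Now consider a task of width $q$ and arbitrary sign functions $\xi_1,\dots,\xi_d$. Put $\phi_i=\xi_i(X_{2i-1})X_{2i}$. Under $P_0$ and given $W$, the sets in the partition are independent. Each $\phi_i$ involves at most two of these sets, and they meet at most $2q$ of the pairs. So the conditional covariance matrix of $\phi=(\phi_i)$ has at most $2q$ nonzero entries in each row, all bounded by one. Its operator norm is at most $2q$. With $v_i=\Cov(T,\phi_i\mid W)$ we get $|v|_2^2=\Cov(T,v^\top\phi\mid W)\le\sqrt{2q}\,|v|_2$. Hence $\sum_ic_{i,\xi_i}\le2q$, and the task exposes $(i,\xi_i)$ for at most $16q\gamma^2/\delta^2$ indices $i$. Choose
\[
\gamma=\min\big\{1/4,\ \delta\sqrt{d/(160qK)}\big\}.
\]
Then $K$ tasks expose $(i,\xi_i)$ for at most $d/10$ indices.

In experiment $i$, draw $\xi$ uniformly and then draw the sample from $P_{i,\xi}^n$. In the reference experiment, draw the sample from $P_0^n$, and then for each $i$ draw $\xi_i$ from the conditional law of $\xi$ given the sample in experiment $i$. By Lemma~\ref{lem:signs}, the law of the sample and $\xi_i$ is within $0.1$ of the law of the sample and $\xi$ in experiment $i$. Therefore
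\[
\Pr{}_i(2i\in\hat S)\le0.1+\Pr{}_{\rm ref}(\text{blind run selects something})+\Pr{}_{\rm ref}(\text{blind run exposes }(i,\xi_i)).
\]
The average over $i$ is at most $0.3$, so $\gamma\eta$ is not detected. Together with \eqref{eq:basic} and the sampling term, this gives the lower bound. All the laws used here can be placed on the grid of (B). \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:rounds}}

The sampling term and \eqref{eq:basic} were proved for arbitrary tasks. Put $d=p-1$ and
\[
B=\Big\lfloor\min\big\{(d/(240k))^{1/r},\ \delta^{-2}\big\}\Big\rfloor .
\]
If $B\le1$, the minimum in the theorem is at most $C\delta^2$, and \eqref{eq:basic} suffices. So let $B\ge2$. It is enough to show that no procedure detects $\tau=\sqrt B\,\delta^2/4096$. Suppose that one does. Put
\[
\lambda=\frac{B\delta^2}{64},\qquad \eta=\frac1{4\sqrt B},\qquad \epsilon=\frac{\delta^2}{32p},\qquad \ell_i=120kB^{r-i}\quad(0\le i\le r).
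\]
Then $\lambda\le1$, $\ell_0\le d/2$ and $kr\le p$. Let $M=(np)^{C_1}$ for a large absolute integer $C_1$.

\paragraph{Step 1: the laws}
The feature $Z=X_p$ takes $M+1$ grid values, labelled $0,\dots,M$. This is possible by (B). Each stratum $z\in[M]$ has probability $\lambda/M$, and stratum $0$ has the rest.

For each $z\in[M]$, independently, run the following Markov chain $\theta_z(t)\in\{-1,0,1\}^d$. It starts at zero. Each step picks a uniform coordinate and, if that entry is zero, replaces it by a fair sign. For a vector of times $t=(t_z)$, define a law $P[t]$ as follows. Given $Z=z$, the features $X_1,\dots,X_d$ are independent signs with mean vector $\theta_z(t_z)/4$, or zero if $z=0$. The response is an independent fair sign. A step of a chain multiplies the density by a factor with conditional mean one. Hence, for $t'\ge t$,
\begin{equation}\label{eq:mart}
\E\big[P[t']\mid\text{paths up to }t\big]=P[t].
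\end{equation}

Draw $\Theta_z$ uniformly from $\{0,\dots,\ell_0-1\}$, independently of each other and of the paths. The null law is $P_0=P[\Theta]$. Let $I_{zj}$ be the indicator that coordinate $j$ of $\theta_z(\Theta_z)$ is zero. For $j\in[d]$ and independent fair signs $\xi=(\xi_z)$, let $P_{j,\xi}$ have $P_0$-density
\[
1+\sum_{z\in[M]}\xi_zI_{zj}\mathbf 1\{Z=z\}\,(X_j/4-\eta Y).
\]
By \eqref{eq:pair}, $P_{j,\xi}\in\cP_2$ and $\gcm_j=(\eta\lambda/(4M))\sum_zI_{zj}$. This is at least $\tau$ when $\sum_zI_{zj}\ge M/4$.

\paragraph{Step 2: the learner}
Put $a^i_z=\ell_i\lfloor\Theta_z/\ell_i\rfloor$. Let $\cF_i$ be generated by $a^i$ and the paths up to $a^i$. These $\sigma$-fields increase, and $\cF_0$ is trivial. In this proof, the \emph{blind run} answers each task of round $i$ with its regression function under $P[a^i]$. Under $P_0$ or $P_{j,\xi}$, the learner returns this answer when it is permitted, and the exact answer otherwise.

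Fix the seed of the procedure, and fix the sample as a deterministic input. The tasks in round $i$ of the blind run are then $\cF_{i-1}$-measurable. Fix one of them, and let $m=m_{P[a^i]}$ be its answer.

\paragraph{Step 3: a shift argument}
Given $\cF_{i-1}$, the strata are independent. Each $\Theta_z$ is uniform on $a_z^{i-1}+\{0,\dots,\ell_{i-1}-1\}$ and is independent of the future paths. For $t\ge a^{i-1}$, define $\varphi(t)=\E[\cR(P[t])\mid\cF_{i-1}]$. By \eqref{eq:mart} and concavity, $\varphi$ is nonincreasing in each coordinate. Changing one coordinate changes $\varphi$ by at most $4\lambda/M$.

Suppose that the $t_z$ are independent, each uniform on an arithmetic progression with $N$ terms and step $h$. Add $h$ to every coordinate, and send those that leave their progression back to its first term. The result has the law of $t$, and on average only $M/N$ coordinates are sent back. Therefore
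\begin{equation}\label{eq:shift}
\E\varphi(t)-\E\varphi(t+h\mathbf 1)\le4\lambda/N .
\end{equation}

Let $P^+=P[\Theta+\mathbf 1]$, and let $\E^+$ average over this last step only. Define
\[
U_1=\cR(P[a^i])-\cR(P_0),\qquad U_2=\cR(P_0,m)-\cR(P[a^i],m),\qquad U_3=\cR(P_0)-\E^+\cR(P^+).
\]
Then $\cE(P_0,m)=U_1+U_2$. We apply \eqref{eq:shift} to $t=a^i$, using $\Theta\le a^i+\ell_i\mathbf 1$, and also to $t=\Theta$. Together with \eqref{eq:mart} this gives
\begin{equation}\label{eq:means}
\E[U_1\mid\cF_{i-1}]\le\frac{4\lambda}B=\frac{\delta^2}{16},\qquad \E[U_2\mid\cF_i]=0,\qquad \E[U_3\mid\cF_{i-1}]\le\frac{4\lambda}{\ell_{i-1}}=\frac{\delta^2}{16\ell_i}.
\end{equation}

\paragraph{Step 4: sensitivity to one feature}
Put
\[
\phi_{zj}=I_{zj}\mathbf 1\{Z=z\}X_j/4,\qquad c_j=\sum_{z\in[M]}\E_{P_0}\big[\Cov_{P_0}(T,\phi_{zj}\mid W)^2\big].
\]
The $P_0$-density of $P^+$ is $1+\sum_z\xi'_z\phi_{z,J_z}$, with independent fair signs $\xi'_z$ and uniform indices $J_z$. Since $\E^+P^+=P_0$, we have $U_3=\E^+\cE(P^+,m_{P_0})$. Apply Lemma~\ref{lem:pert}, and note that averaging over the signs removes the cross terms. We obtain
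\begin{equation}\label{eq:sens}
U_3\ge\frac2{3d}\sum_{j\in[d]}c_j .
\end{equation}
In the same way, $U_{4,j}=\cE(P_{j,\xi},m_{P_0})$ satisfies
\begin{equation}\label{eq:u4}
\E_\xi U_{4,j}\le4c_j+4\lambda\eta^2=4c_j+\delta^2/256 .
\end{equation}

\paragraph{Step 5: concentration}
Under the conditioning in \eqref{eq:means} and \eqref{eq:u4}, each of $U_1,U_2,U_3,U_{4,j}$ is a function of $M$ independent variables, one for each stratum. Changing one of them changes the function by at most $8/M$. Each therefore exceeds its conditional mean by more than $\epsilon$ with probability at most $\exp(-M\epsilon^2/32)$.

We take a union bound over these $p+2$ variables, the at most $p$ tasks, and all $\{(M+1)2^p\}^n$ possible samples. Also, the $I_{zj}$ are independent over $z$ with mean at least $1-\ell_0/d\ge1/2$, so $\Pr(\sum_zI_{zj}<M/4)\le e^{-M/8}$. Since $\epsilon\ge1/(8np)$, a large enough $C_1$ gives an event $\cG$ of probability at least $0.95$ on which none of these deviations occurs, for any sample or any $j$. The event $\cG$ depends only on the paths, $\Theta$, $\xi$ and the seed.

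Say that a task \emph{exposes} $j$ if $c_j>\delta^2/32$. On $\cG$, the following hold for every sample.
\begin{enumerate}
\item[(a)] All blind answers are permitted under $P_0$, because $\cE(P_0,m)\le\delta^2/16+2\epsilon\le\delta^2/8$.
\item[(b)] The blind run exposes at most $d/10$ features. Indeed, $U_3\le\delta^2/(8\ell_i)$, so by \eqref{eq:sens} a task of round $i$ exposes at most a fraction $6/\ell_i$. Moreover $k\sum_{i=1}^r6/\ell_i\le12k/\ell_r=0.1$.
\item[(c)] If $j$ is not exposed, all blind answers are permitted under $P_{j,\xi}$. Indeed, $U_{4,j}\le\delta^2/4$ by \eqref{eq:u4}. The density of $P_{j,\xi}$ is at most $3/2$, so
\[
\cE(P_{j,\xi},m)\le3\,\cE(P_0,m)+2U_{4,j}<\delta^2 .
\]
\end{enumerate}

\paragraph{Step 6: conclusion}
Draw $J$ uniformly from $[d]$. Let $\cD$ be the event that the blind run selects something or exposes $J$. It is determined by the paths, $\Theta$, $J$, the seed and the sample, and does not otherwise involve $\xi$.

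If the sample is drawn from $P_0$, then (a) and (b) give $\Pr(\cD)\le0.05+0.1+0.1$. If it is drawn from $P_{J,\xi}$, then by (c) the procedure misses a feature with $\gcm_J\ge\tau$ on $\cG\setminus\cD$. Hence $\Pr(\cD)\ge0.85$. By Lemma~\ref{lem:signs}, applied given the paths, $\Theta$ and $J$, these two probabilities differ by at most $0.1$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:hell}}

\paragraph{Step 1: the decoy task}
Choose intensities $\nu_v(z)>0$. Given $Z=z$, draw independent counts $N_v\sim\mathrm{Poisson}(\nu_v(z))$ and an independent fair bit $T\in\{0,1\}$. The input is $W=(Z,N+Te_V)$, where $e_v$ is a unit vector. We clip the answer $\hat m$ to $[0,1]$.

Fix $z$ and drop it from the notation. Let $\E_N$ be expectation over the counts. Put $u_v=\rho_v/\nu_v$ and $\Lambda(N)=\sum_vu_vN_v$, so that $\E_N\Lambda=1$. The Poisson identity
\begin{equation}\label{eq:poi}
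\E_N\,\chi(N+e_v)=\E_N[\chi(N)N_v]/\nu_v
\end{equation}
holds for every bounded $\chi$. It shows that $\Lambda$ is the likelihood ratio of $N+e_V$ to $N$. The regression function is therefore $m=\Lambda/(1+\Lambda)$. With $\chi=\hat m-m$, the mean squared error given $Z=z$ is
\[
\varepsilon^2=\tfrac12\E_N\chi(N)^2+\tfrac12\sum_v\rho_v\E_N\chi(N+e_v)^2 .
\]

The procedure can compute $\hat c_v=\E_N[\hat m(N+e_v)-\hat m(N)]$. The same quantity for $m$ is $c_v=F(u_v)$, where
\[
F(u)=\E_N\frac{u}{(1+\Lambda)(1+\Lambda+u)} .
\]
The function $F$ is increasing, $F(u)\le u$, and $F(2)\ge1/4$ by Jensen's inequality. We claim that
\begin{equation}\label{eq:bessel}
\sum_v\rho_v(\hat c_v-c_v)^2\le4\varepsilon^2,\qquad \sum_v\nu_v(\hat c_v-c_v)^2\le2\varepsilon^2 .
\end{equation}
The first bound follows from $\hat c_v-c_v=\E_N\chi(N+e_v)-\E_N\chi(N)$ and Jensen's inequality. By \eqref{eq:poi}, $\sqrt{\nu_v}(\hat c_v-c_v)$ is the inner product of $\chi(N)$ with $(N_v-\nu_v)/\sqrt{\nu_v}$. These variables are orthonormal, so the second bound is Bessel's inequality.

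\paragraph{Step 2: comparisons}
Put $H=\lceil\log_{16}(|\cV|/\delta^2)\rceil$ and $\alpha_l=16^{l-H}$ for integer $l$. We measure sets of points $(z,v)$ by the law of $(Z,V)$. The points with $\rho_v<\alpha_0$ have mass at most $\delta^2$. Every other point has a \emph{level} $l\in\{0,\dots,H\}$, defined by $\alpha_l\le\rho_v<\alpha_{l+1}$.

To ask \emph{question $i$} at a point, set $\nu_v(z)=8\alpha_i$. Read the answer as ``high'' if $\hat c_v>3/16$, and as ``low'' otherwise. One task asks one question at every point, and different points may be asked different questions. An answer is \emph{wrong} if it is ``low'' while $l\ge i+1$, or ``high'' while $l\le i-1$. In the first case $u_v\ge2$ and $c_v\ge1/4$. In the second case $c_v\le u_v<1/8$. So a wrong answer has $|\hat c_v-c_v|\ge1/16$. By \eqref{eq:bessel}, the wrong answers have mass at most $1024$ times the mean squared error of the fit.

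For an integer $A$, we can combine $2A$ such tasks into one by choosing one uniformly and adding its index to the input. Their mean squared errors then sum to at most $2A\delta^2$. Thus one fit asks $2A$ questions at every point, and the points that receive some wrong answer have mass at most $2048A\delta^2$.

\paragraph{Step 3: search}
We spend $t=r-1$ fits on the following search, which runs at every point. Give each of the levels $0,\dots,H$ weight one. In each round, for $a\in[A]$, let the \emph{pivot} $i_a$ be the smallest level at which the cumulative weight reaches a fraction $a/A$ of the total. Each run of consecutive non-pivots then has at most a fraction $1/A$ of the weight.

Ask the questions $i_a\pm1$ for all $a$. The verdict for $i_a$ is ``$l>i_a$'' if question $i_a+1$ is answered ``high''. Otherwise it is ``$l<i_a$'' if question $i_a-1$ is answered ``low''. Otherwise it is ``$|l-i_a|\le1$''. If no answer is wrong, all verdicts are true.

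If some verdict is of the third kind, cast one \emph{vote} for the first such pivot. If not, divide by $A$ the weight of each level that contradicts at least one verdict. The levels that contradict none lie in a single run of non-pivots. So a round without a vote multiplies the total weight by at most $2/A$. At the end, let $\hat l$ be the lower median of the votes, or $0$ if there are none. Call a point \emph{good} if it has a level and $|\hat l-l|\le1$, and \emph{bad} otherwise.

First take $A=\lceil2(H+2)^{1/t}\rceil$. Consider a point with a level and no wrong answers. Its true level keeps weight one, whereas $(H+1)(2/A)^t<1$. So a vote is cast, and the point is good. The bad points have mass at most $(2048At+1)\delta^2$.

Alternatively, take $A=\max\{16,\lceil(H+1)^{8/t}\rceil\}$, so that $2/A\le A^{-3/4}$. Consider a point with a level and with wrong answers in fewer than $t/4$ rounds. Its true level has final weight above $A^{-t/4}$. If at least $t/2$ rounds had no vote, the total weight would be at most $(H+1)A^{-3t/8}\le A^{-t/4}$, which is impossible. So there are more than $t/2$ votes. A strict majority of them are within one of $l$, and the point is good. By Markov's inequality, the bad points have mass at most $(8192A+1)\delta^2$.

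With the better of the two choices,
\begin{equation}\label{eq:bad}
\Pr\{(Z,V)\text{ is bad}\}\le C\delta^2\,\Gamma_r\big(\log(4|\cV|/\delta)\big).
\end{equation}

\paragraph{Step 4: the last fit}
Submit one decoy task with $\nu_v(z)=\alpha_{\hat l+2}$. At good points, $u_v\in[u_*,1]$ with $u_*=16^{-3}$. Fix $z$ again. Put $y=1-m(N)=1/(1+\Lambda)$ and $\hat y=1-\hat m(N)$. Then $\E_Ny\ge1/2$ and $\E_N|\hat y-y|\le\sqrt2\,\varepsilon$.

If $\E_N\hat y<1/4$, set $\hat\rho(\cdot\mid z)=0$. In this case $\varepsilon^2>1/32$, so $\sum_v(\sqrt{\hat\rho_v}-\sqrt{\rho_v})^2=1\le32\varepsilon^2$.

Otherwise, observe that $F(u)=\E_N[uy^2/(1+uy)]$, and define $\hat F$ by the same formula with $\hat y$ in place of $y$. The integrand is $2u$-Lipschitz in $y\in[0,1]$. Hence, for $u\in[0,1]$,
\[
|\hat F(u)-F(u)|\le3u\varepsilon,\qquad \hat F'(u)=\E_N\frac{\hat y^2}{(1+u\hat y)^2}\ge\frac1{64}.
\]
Let $\hat u_v$ be the point of $[0,1]$ at which $\hat F$ is closest to $\hat c_v$, and let $\bar u_v=\min\{u_v,1\}$. Then
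\[
|\hat u_v-\bar u_v|/64\le|\hat F(\hat u_v)-\hat F(\bar u_v)|\le|\hat c_v-c_v|+3\bar u_v\varepsilon .
\]
For $u_v\le1$, the second inequality holds because projection onto the range of $\hat F$ does not increase distances. For $u_v>1$, it follows from $\hat F(1)-\hat F(\hat u_v)\le(\hat F(1)-\hat c_v)_+$ and $c_v\ge F(1)$. Since $\sum_v\nu_v\bar u_v^2\le1$, the second bound in \eqref{eq:bessel} gives
\begin{equation}\label{eq:ubar}
\sum_v\nu_v(\hat u_v-\bar u_v)^2\le C\varepsilon^2 .
\end{equation}

Set $\hat\rho_v=\nu_v\hat u_v\mathbf 1\{\hat u_v\ge u_*/2\}$. We bound $(\sqrt{\hat\rho_v}-\sqrt{\nu_v\bar u_v})^2$ in three cases.
\begin{itemize}
\item If $\hat u_v\ge u_*/2$, it is at most $(2/u_*)\nu_v(\hat u_v-\bar u_v)^2$.
\item If $\hat u_v<u_*/2$ and the point is good, it equals $\nu_v\bar u_v\le(4/u_*)\nu_v(\hat u_v-\bar u_v)^2$.
\item If $\hat u_v<u_*/2$ and the point is bad, it equals $\nu_v\bar u_v\le\rho_v$.
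\end{itemize}
Also $\nu_v\bar u_v\le\rho_v$, with equality at good points. Therefore
\[
(\sqrt{\hat\rho_v}-\sqrt{\rho_v})^2\le(8/u_*)\,\nu_v(\hat u_v-\bar u_v)^2+4\rho_v\mathbf 1\{(z,v)\text{ is bad}\}.
\]
Sum over $v$ and average over $Z$. The theorem follows from \eqref{eq:ubar}, $\E\,\varepsilon^2(Z)\le\delta^2$ and \eqref{eq:bad}. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:rounds}}

Divide the features into $k$ groups of size at most $2p/k$. Let $\tilde Y$ be a random sign with conditional mean $Y$ given the row. For each group $G$, apply Theorem~\ref{thm:hell} with $V=(X_G,\tilde Y)$ and $Z=X_{-G}$. The groups run in parallel, so this takes $r$ rounds of $k$ fits. By (A) and (B), $\log(4|\cV|/\delta)\le Cbp/k$.

For $j\in G$, let $\hat h_j$ and $\hat g_j$ be the $\hat\rho$-weighted means of $X_j$ and $\tilde Y$, with $X_{-j}$ held fixed. Apply Lemma~\ref{lem:fiber} for each value of $X_{-j}$, sum over $X_{G\setminus\{j\}}$ and average over $Z$. This gives
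\[
\|\hat h_j-h_j\|^2+\|\hat g_j-g_j\|^2\le C\delta^2\,\Gamma_r(bp/k)\qquad\text{for all }j .
\]
The sample has not been used so far, and \eqref{eq:gcm} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

Ordinary GCM gives the upper bounds in (i) and (ii). For (iii), take $k=1$ and $r=1+\lceil\log_2(bp)\rceil$ in Theorem~\ref{thm:rounds}, so that $\Gamma_r(bp)\le2^8$.

For the lower bounds, suppose that $K\le p$ fits detect $\kappa\delta^2$, and note that $c\delta>\kappa\delta^2$ eventually. For wrapper methods, Theorem~\ref{thm:wrap} gives $K\ge(c/\kappa)^2p$, since its lower bound uses laws on the grid. With $r$ rounds, Theorem~\ref{thm:rounds} with $k=K$ gives $K\ge(c/\kappa)^{2r}p$. Finally, any procedure can be run with one fit per round. Theorem~\ref{thm:rounds} with $r=K$ and $k=1$ then gives $K\ge(\log p)/\{2\log(\kappa/c)\}$. \qed

\end{document}
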